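# Learning Random Structures from Weak Random Sources with Statistical Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that random DNF formulas of any polynomial size are learnable in polynomial time with statistical queries under every distribution of linear min-entropy that is independent of the target. The same holds, for any fixed error, for random log-depth decision trees. If the distribution may depend on the target, neither class is weakly learnable with polynomially many statistical queries, even when every example has probability $(1\pm n^{-\Omega(1)})2^{-n}$.

## 1 Introduction

Under the uniform distribution, random targets are much easier to learn than arbitrary ones. Jackson and Servedio [13] learn random log-depth decision trees in polynomial time, Jackson et al. [12] learn random monotone DNF formulas, and Sellie [20] learns random general DNF formulas. For arbitrary trees and formulas, Blum et al. [3] prove that polynomially many statistical queries do not suffice.

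Angluin, Eisenstat, Kontorovich and Reyzin [1] asked whether a random target helps under other distributions. They showed that random formulas, trees and automata are hard to learn with statistical queries under suitable distributions, and offered this as support for the assumption of uniformity. Their distributions differ from the uniform one in two respects: they are highly degenerate, and they are chosen after the target.

We show that for formulas and trees the second difference is the one responsible. Independence from the target permits efficient learning under a mild entropy condition. A tiny amount of dependence prevents it.

### 1.1 Beyond the Uniform Distribution

For arbitrary targets and distributions, Ehrenfeucht and Haussler [9] learn polynomial size trees in time $n^{O(\log n)}$. Daniely and Shalev-Shwartz [7] give evidence that DNF formulas have no polynomial time learner. Assuming linear min-entropy does not help here, because any distribution can be padded with irrelevant uniform variables.

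The polynomial time results we know of rely on specific structure in the distribution. Kalai, Samorodnitsky and Teng [14] treat randomly perturbed product distributions. Chandrasekaran and Klivans [4] learn juntas under perturbed Markov random fields. Blanc et al. [2] extend uniform distribution learners to distributions described by shallow decision trees. For random automata, Cheng [5] recently settled the uniform distribution question left open in [1].

We consider weak random sources in the sense of Chor and Goldreich [6], which are constrained only by their min-entropy. Such a source may have arbitrary correlations, exponentially sparse support and no short description. To our knowledge, no polynomial time algorithm for random formulas or trees was known in this generality.

### 1.2 Results

Our positive results hold whenever a random set of $n^\gamma$ coordinates has a constant entropy rate, for some fixed $\gamma>0$. This covers all distributions of linear min-entropy. It also covers the distributions in the basic DNF construction of [1], which are therefore easy when drawn independently of the formula. The learner is not told the distribution.

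For random DNF formulas with polynomially many terms of logarithmic width, we obtain error $n^{-\Omega(1)}$ in polynomial time (Theorem 1). Only part of each term has to be random (Theorem 2). For random log-depth trees we obtain any fixed error in polynomial time, and only a constant number of bottom levels have to be random (Theorem 3).

We then let the distribution depend on a target of size $s=n^{\Theta(1)}$. Multiplying each uniform probability by $1\pm s^{-1/2+o(1)}$ rules out weak learning with polynomially many statistical queries (Theorem 4). For formulas the exponent $1/2$ is exact (Theorem 5).

The algorithms start from an idea used in [12, 20]: a parity of a few variables of one term correlates with that term and hardly at all with the rest of the formula. This relies on orthogonality of parities, which fails under a general distribution. We restore approximate orthogonality by multiplying each parity by a weight function computed from unlabeled statistics. The weights are nonnegative, so the contribution of the term itself cannot cancel. For trees, the weights come from embedding parity functions in random subtrees. Thus the device used for hardness in [1] becomes part of the learning argument.

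## 2 Preliminaries

Examples lie in $X=\{-1,1\}^n$, with $1$ meaning true. Literals and conjunctions are $\{0,1\}$-valued functions, and $\bar z=1-z$. For a set or sequence $S$ of variables, $\chi_S(x)=\prod_{i\in S}x_i$. Given a distribution $D$, we write $\langle g,g'\rangle=\mathrm E_D[gg']$ and $\|g\|^2=\langle g,g\rangle$. Throughout, $n$ is large compared with all constants.

### 2.1 Learning with Statistical Queries

In Kearns's model [15], the oracle $\mathrm{STAT}(f,D)$ receives a predicate of a labeled example and a tolerance. It returns the probability of the predicate on $(x,f(x))$, for $x\sim D$, up to that tolerance. A polynomial time learner must use predicates computable in polynomial time and inverse polynomial tolerances. Such a learner can be simulated from random examples, even with random classification noise [15].

Using threshold predicates, a learner can estimate the mean of any efficiently computable $[-1,1]$-valued function to inverse polynomial accuracy. The error of a hypothesis is its probability of disagreeing with $f$ under $D$. Expected errors are taken over the target and the learner's coins, and our upper bounds hold for all valid oracle answers.

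### 2.2 Weak Sources

Fix constants $\gamma,\rho\in(0,1]$ and let $m=\lceil n^\gamma\rceil$. Let $B$ be a uniformly random set of $m$ variables, and independently let $x\sim D$. Define
$$\Delta(D)=\Pr_{B,x}\Big[\ \Pr_{y\sim D}[y_B=x_B]>2^{-\rho m}\Big].$$
Our bounds hold for every $D$, with an additive error of $2\Delta(D)$.

If $D$ has min-entropy at least $\rho n$, then $\Delta(D)=0$ for $\gamma=1$. Much less entropy can suffice. Suppose every Hamming ball of radius $an$ has probability at most $2^{-m}$. Then for each $x$, the inner probability has mean at most $2^{-m}+(1-a)^m\le 2^{1-am}$ over $B$. By Markov's inequality, $\Delta(D)\le 2^{1-am/2}$ for $\rho=a/2$. With $\gamma=1/2$ this applies to the distributions of [1, Section 3.2], which consist of equally many copies, some negated, of $\Theta(n^{2/3})$ independent bits.

We use the entropy assumption only through the following decomposition. The Sauer–Shelah lemma [19, 21] says that a subset of $\{-1,1\}^m$ with more than $\sum_{i<\ell}\binom mi$ elements realizes all $2^\ell$ patterns on some $\ell$ coordinates. Choose a rational $\alpha\in(0,1/2)$ with binary entropy at most $\rho/2$, and let $\ell=\lfloor\alpha m\rfloor$. The lemma then applies to every set of at least $2^{\rho m/2}$ elements.

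Fix $B$, take the marginal of $D$ on $B$, and set aside the points of mass greater than $2^{-\rho m}$. While the remaining mass is at least $2^{-\rho m/2}$, its support has at least $2^{\rho m/2}$ points. We can therefore select $2^\ell$ of them that realize all patterns on some $\ell$-set $J\subseteq B$. Subtract the largest possible multiple of the uniform distribution on these points, and label the subtracted piece $J$.

Each step removes a point from the support, so the process ends. Label all remaining and set-aside mass $J=\emptyset$. Finally, extend $x_B$ to $x$ by the conditional distribution under $D$. This proves the following.

**Lemma 1.** *There is a joint distribution of $(B,J,x)$ with these properties. The set $B$ is uniform and independent of $x\sim D$. The set $J$ is an $\ell$-subset of $B$, except that it is empty with probability at most $\Delta(D)+2^{-\rho m/2}$. Given $(B,J)$, the string $x_J$ is uniform.*

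The learner never computes this decomposition.

## 3 Probes

This section gives the part of the algorithm shared by formulas and trees. Fix a positive integer $c$, so that $n^c$ bounds the size of the target. Put
$$\theta=n^{-2c-7},\qquad \sigma=n^{-5c-17},\qquad T=16\sigma^{-2},$$
and fix an integer $j>4(5c+17)/\gamma$. Then $m^{-j}=o(T^{-2})$.

### 3.1 Tags and Weights

A *tag* is a sequence of $r$ distinct variables, where $r\ge j$ is constant, together with an element of some fixed finite set. Let $\mathcal T$ be the set of tags and $N=|\mathcal T|$. Each tag $\tau$ has an associated $\{-1,1\}$-valued function $F_\tau$ of its variables. It will be a parity in Section 4 and a small tree in Section 5.

A *weighting* $w$ assigns a function $w_\tau:X\to[0,1]$ to each tag. Its *probes* are $v_\tau=w_\tau F_\tau$. We call it *$\sigma$-quiet* if, for a uniform tag $\tau$,
$$\mathrm E_\tau\langle v_\tau,g\rangle^2\le\sigma\|g\|^2\quad\text{for every } g:X\to\mathbb R. \tag{1}$$
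Equivalently, the matrix $\Sigma(w)=N^{-1}\mathrm E_D[v(x)v(x)^{\top}]$ has largest eigenvalue at most $\sigma$, where $v(x)=(v_\tau(x))_{\tau}$. Its trace is at most $1$.

The zero weighting is quiet, so we must also ask that the weights be large. Each application specifies concave *scores* $\Phi_x:[0,1]^{\mathcal T}\to[0,1]$, given explicitly as averages of minima of affine functions. The *value* of $w$ is $\mathrm{val}(w)=\mathrm E_D\,\Phi_x(w(x))$.

### 3.2 Existence

Draw $(B,J,x)$ as in Lemma 1, and then draw a uniform tag $\tau$ with variables in $B$. Then $\tau$ is uniform on $\mathcal T$ and independent of $x$. Suppose we have $[0,1]$-valued functions $\omega_{\tau,J}$ of the variables of $\tau$ such that
$$\text{each monomial in the multilinear expansion of }\omega_{\tau,J}F_\tau\text{ has at least $j$ variables in $J$.} \tag{2}$$
Define $w^*_\tau(x)=\mathrm E[\omega_{\tau,J}(x)\mid\tau,x]$, with value $0$ off the support of $D$. We show that $w^*$ is $T^{-2}$-quiet.

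Let $\mathrm E'$ denote expectation over $x$ given $(B,J)$. By Jensen's inequality, the left side of (1) for $w^*$ is at most the mean of $\mathrm E'[\omega_{\tau,J}F_\tau g]^2$ over $(B,J,\tau)$. The squared coefficients of $\omega_{\tau,J}F_\tau$ sum to at most $1$. Hence
$$\mathrm E'[\omega_{\tau,J}F_\tau g]^2\le\sum_S\mathrm E'[\chi_Sg]^2,$$
where $S$ ranges over sets of variables of $\tau$ with $|S\cap J|\ge j$.

Each such $S$ occupies a set $P$ of positions of $\tau$, and some $j$ of these positions, forming a set $P'$, hold variables in $J$. There are at most $3^r$ pairs $P'\subseteq P$. Fix one pair, along with $B$, $J$ and the variables outside $P'$. The set $S'$ of variables at $P'$ is then uniform among at least $\binom{m-r}{j}$ sets.

The functions $\chi_{S'}$ with $S'\subseteq J$ are orthonormal under $\mathrm E'$. Apply Bessel's inequality to $g$ times the parity of the variables at $P\setminus P'$. It shows that the pair contributes at most $\mathrm E'[g^2]/\binom{m-r}{j}$ on average. Summing over pairs, $w^*$ is quiet with parameter $3^r/\binom{m-r}{j}\le T^{-2}$.

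### 3.3 Construction

We now find a weighting almost as good as $w^*$ without knowing $w^*$. Reweighting to control an eigenvalue is familiar from robust estimation [8], and the potential below is the one used to analyze the perceptron.

Start with the $N\times N$ matrix $A_0=0$. In round $i=1,\dots,T$, define $w^i(x)$ to be the vector $u\in[0,1]^{\mathcal T}$ maximizing
$$\Phi_x(u)-\frac1N\sum_{\tau,\tau'}A_{i-1}(\tau,\tau')\,u_\tau F_\tau(x)\,u_{\tau'}F_{\tau'}(x).$$
The matrix $A_{i-1}$ will be positive semidefinite, so this is a convex quadratic program. It can be solved exactly in polynomial time [16], and a fixed deterministic solver breaks ties.

Estimate the entries of $\Sigma_i=\Sigma(w^i)$ symmetrically to within $\zeta=1/(2N^2T)$, and add $I/(2NT)$. This gives a matrix $\widehat\Sigma_i$ with
$$\Sigma_i\preceq\widehat\Sigma_i\preceq\Sigma_i+I/(NT).$$
Set $A_i=A_{i-1}+\widehat\Sigma_i$. The output is $w=T^{-1}\sum_iw^i$.

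We have $\operatorname{tr}\widehat\Sigma_i\le2$ and $\operatorname{tr}A_i\le2T$. Comparing $w^i(x)$ with $w^*(x)$ and averaging over $x$ gives
$$\mathrm{val}(w^i)-\operatorname{tr}(A_{i-1}\Sigma_i)\ \ge\ \mathrm{val}(w^*)-\operatorname{tr}(A_{i-1}\Sigma(w^*))\ \ge\ \mathrm{val}(w^*)-2/T.$$
Thus $\mathrm{val}(w^i)\ge\mathrm{val}(w^*)-2/T$, and by concavity the same holds for $w$.

The same inequality gives $\operatorname{tr}(A_{i-1}\Sigma_i)\le3$, so $\operatorname{tr}(A_{i-1}\widehat\Sigma_i)\le5$. The squared Frobenius norm of $A_i$ therefore grows by at most $2\cdot5+4=14$ per round. By convexity $\Sigma(w)\preceq A_T/T$, whose largest eigenvalue is at most $\sqrt{14/T}\le\sigma$.

These queries ignore the labels, but the oracle's errors could still depend on the target. We remove this dependence by random rounding, as in [11]. Let $M=nTN^2$. Estimate each entry to within $\zeta/(3M)$. Then round it down to a grid of spacing $\zeta$, shifted by a fresh uniform choice among the first $M$ multiples of $\zeta/M$.

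Compare this with the ideal run that rounds exact expectations. For each entry, at most one shift allows a valid estimate and the exact value to round differently. So with probability at least $1-1/n$ the two runs coincide, whatever the oracle does. We have shown the following.

**Lemma 2.** *Suppose (2) holds. There is a $\sigma$-quiet weighting $w$, determined by $D$ and the learner's coins, with $\mathrm{val}(w)\ge\mathrm{val}(w^*)-1/n$. With probability at least $1-1/n$, a polynomial time statistical query algorithm outputs a polynomial time procedure for evaluating $w$.*

From now on we fix the coins and treat $w$ as fixed. Failure of the construction adds at most $1/n$ to the expected error.

### 3.4 Decoding

For every tag $\tau$ and literal $z$, the learner estimates $\langle v_\tau,f\bar z\rangle$ to within $\theta$. Let $H_\tau$ be the conjunction of the literals $z$ whose estimates have absolute value at most $2\theta$.

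Suppose $f=f_0+f_1$, where $|\langle v_\tau,f_0\bar z\rangle|\le\theta$ for every literal $z$. Then each estimate is within $2\theta$ of $\langle v_\tau,f_1\bar z\rangle$. A literal is therefore included if this inner product is zero, and excluded if it exceeds $4\theta$ in absolute value. This gives our decoding rule.

**Lemma 3.** *Suppose also that $f_1$ vanishes outside a conjunction $C$, and that $v_\tau f_1$ does not take both signs. Then $H_\tau$ contains every literal of $C$, and every literal $z$ of $H_\tau$ satisfies $\langle|v_\tau f_1|,\bar z\rangle\le4\theta$.*

## 4 Random DNF Formulas

### 4.1 Model

A random term of width $k$ is a conjunction of literals on a uniformly random sequence of $k$ distinct variables. In the *monotone* model all literals are positive. In the *general* model their signs are independent and fair. A random formula is the disjunction of $t$ independent random terms $R_1,\dots,R_t$. We assume $t\le n^c$ and $k\le\sqrt n$.

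It costs nothing to allow more. Let $K_1,\dots,K_t$ be arbitrary conjunctions, which we call *cores*, and let the $\{0,1\}$-valued target be
$$f=C_1\vee\dots\vee C_t,\qquad C_a=K_a\wedge R_a.$$
The cores and $D$ are fixed before the $R_a$ are drawn. Empty cores give the usual model.

Write $p_a(x)=\Pr[C_a(x)=1]$, and call $\lambda(x)=\sum_ap_a(x)$ the *load* of $x$. Let $G_a=\prod_{b\ne a}(1-C_b)$, so that $f=(1-G_a)+C_aG_a$.

### 4.2 Algorithm

Tags are sequences of $j$ distinct variables, and $F_\tau=\chi_\tau$. Let $\beta=(\alpha/4)^j$ and
$$\Phi_x(u)=\min\Big\{1,\ \beta^{-1}\,\mathrm E_\tau\big[u_\tau\cdot\mathbf 1[\text{all variables of $\tau$ are true in $x$}]\big]\Big\}.$$
The functions $\omega_{\tau,J}=\mathbf 1[\tau\subseteq J]$ satisfy (2).

Let $\mathcal E$ be the event that at least $\ell/3$ variables of $J$ are true in $x$. By Lemma 1 and Hoeffding's inequality, $\Pr[\mathcal E]\ge1-\Delta(D)-2^{-\Omega(m)}$. Given any $(B,J,x)$ in $\mathcal E$, a tag drawn from $B$ consists of true variables of $J$ with probability at least $\beta$. Hence $\Phi_x(w^*(x))\ge\Pr[\mathcal E\mid x]$. Lemma 2 now supplies a $\sigma$-quiet weighting $w$ with
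$$\mathrm{val}(w)\ge1-\Delta(D)-O(1/n).$$

The learner computes all the conjunctions $H_\tau$. It estimates $\Pr_D[H_\tau=1,f=0]$ to within $1/(2nN)$ and keeps $H_\tau$ if the estimate is at most $1/(2nN)$. Let $H$ be the disjunction of the conjunctions kept. Every $H_\tau$ that implies $f$ is kept, and $\Pr_D[H=1,f=0]\le1/n$.

It remains to bound the positive examples that $H$ misses. Let $\kappa_0=\min\{\beta^2/128,\ \beta/(4j)\}$ and fix any $\Lambda\le\kappa_0\ln n$. Call $x$ *good* if $\Phi_x(w(x))\ge1/2$ and $\lambda(x)\le\Lambda$, and let $\Gamma$ be the indicator of the good points. By Markov's inequality, the first condition fails with probability at most $2\Delta(D)+O(1/n)$.

### 4.3 Overlapping Terms

Lemma 3 will control the missed points that satisfy exactly one term. In this subsection we develop an inequality that transfers this control to points satisfying several terms.

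Let $q=\lfloor k/j\rfloor$. Cut the first $qj$ variables of $R_a$ into consecutive tags $\tau(a,1),\dots,\tau(a,q)$. Let $s_{a,i}$ be the value of $\chi_{\tau(a,i)}$ when the corresponding $j$ literals are satisfied. Let $C_{a,i}$ be the conjunction of $K_a$ with the other $k-j$ literals of $R_a$. Define
$$U_{a,i}=\prod_{i'<i}\big(1-w_{\tau(a,i')}\big),\qquad U_a=U_{a,q+1},$$
$$u_a=\sum_{i\le q}C_{a,i}\,U_{a,i}\,w_{\tau(a,i)},\qquad 
\tilde u_a=\sum_{i\le q}s_{a,i}\,C_{a,i}\,U_{a,i}\,v_{\tau(a,i)}.$$
Since $\sum_iU_{a,i}w_{\tau(a,i)}=1-U_a$, we have $|\tilde u_a|\le u_a\le1$. Wherever $C_a=1$, we have $\tilde u_a=u_a=1-U_a$.

We claim that for good $x$, with expectation over $R_a$,
$$\mathrm E[C_a(x)U_a(x)]\le p_a(x)(1-\beta/4)^q,\qquad \mathrm E[u_a(x)]\le16\beta^{-2}p_a(x). \tag{3}$$
We may assume $K_a(x)=1$, since otherwise both sides vanish. Let $V$ be the set of all variables in the general model, and the set of variables true in $x$ in the monotone model. Goodness implies that $|V|\ge\beta n/2$, and that $w_\tau(x)$ has mean at least $\beta/2$ over tags within $V$.

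Given $C_a(x)=1$, the variables of $R_a$ form a uniform sequence of distinct elements of $V$. Reveal its tags in order. The variables already used exclude a fraction at most $jk/|V|\le\beta/4$ of the tags within $V$. Each new weight therefore has conditional mean at least $\beta/4$, which proves the first inequality.

The same argument gives $\mathrm E[U_{a,i}(x)\mid C_{a,i}(x)=1]\le(1-\beta/4)^{i-1}$. Moreover, $\Pr[C_a(x)=1\mid C_{a,i}(x)=1]\ge\beta/4$. Indeed, this probability is $2^{-j}$ in the general model and at least $\beta/2-jk/n$ in the monotone model. So $\Pr[C_{a,i}(x)=1]\le4p_a(x)/\beta$, and summing a geometric series proves the second inequality.

Now define the nonnegative functions
$$g_a=1-C_a+u_a,\qquad g'_a=g_a-\tilde u_a.$$
The first satisfies $g_a\ge1-C_aU_a$, so it is rarely much below $1$. The second vanishes wherever $C_a=1$. Their difference is a combination of probes, and quietness will let us replace one by the other.

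Both functions are at most $1+2u_a$, so their squares are at most $1+8u_a$. Let $\Pi$ be any product containing at most one of $g_b,g'_b$ for each $b$. By (3) and the independence of the terms,
$$\mathrm E\|\Gamma\,\Pi\|^2\le\exp(128\Lambda/\beta^2)\le n. \tag{4}$$

Fix $a$. Let $\psi$ be a function with $0\le\psi\le\Gamma$ that may depend on $R_a$ but not on the other terms. The product $\prod_{b\ne a}g'_b$ vanishes unless $G_a=1$. By Cauchy–Schwarz,
$$\Big\langle\psi,\prod_{b\ne a}g'_b\Big\rangle\le Z\,\langle\psi,G_a\rangle^{1/2},\qquad Z=\Big\|\Gamma\prod_{b\ne a}g'_b\Big\|.$$
By (4), $\mathrm EZ\le\sqrt n$.

Next let $Z'=|\langle\psi,\prod_{b\ne a}g_b-\prod_{b\ne a}g'_b\rangle|$. Change the factors one at a time and expand each $\tilde u_b$. This writes the inner product as a sum of at most $tq$ quantities $\pm\langle v_{\tau(b,i)},\Psi\rangle$. Here $\Psi=\psi\,C_{b,i}\,U_{b,i}\,\Pi$, and $\Pi$ involves only terms other than $a$ and $b$.

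The function $\Psi$ is determined by the literals outside the tag $\tau(b,i)$. Given those literals, $\tau(b,i)$ is uniform on at least half of $\mathcal T$. By (1) and (4), each quantity has second moment at most $2\sigma n$. We have proved the following.

**Lemma 4.** *For such a function $\psi$ there are nonnegative random variables $Z,Z'$ with $\mathrm EZ\le\sqrt n$ and $\mathrm EZ'\le tq\sqrt{2\sigma n}$ such that*
$$\Big\langle\psi,\prod_{b\ne a}g_b\Big\rangle\le Z\,\langle\psi,G_a\rangle^{1/2}+Z'.$$

### 4.4 Correctness

There are at most $L=n^{c+2}$ triples $(a,i,z)$, where $z$ is a literal. Let $\mathcal Q$ be the event that
$$|\langle v_{\tau(a,i)},(1-G_a)\bar z\rangle|\le\theta\quad\text{for all }(a,i,z).$$
Each $\tau(a,i)$ is uniform and independent of $G_a$. By (1) and Markov's inequality, $\mathcal Q$ fails with probability at most $L\sigma/\theta^2=1/n$.

Assume $\mathcal Q$, and apply Lemma 3 to $\tau=\tau(a,i)$ with $f_1=C_aG_a$. Its sign condition holds because $v_\tau f_1=s_{a,i}w_\tau C_aG_a$. It follows that $H_\tau$ implies $C_a$, so it is kept. Writing $\psi_{a,i,z}=\Gamma\,w_{\tau(a,i)}C_a\bar z$, we also obtain
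$$\langle\psi_{a,i,z},G_a\rangle\le4\theta\quad\text{for every literal $z$ of }H_{\tau(a,i)}. \tag{5}$$

Let $x$ be a good point with $f(x)=1$ and $H(x)=0$, and choose $a$ with $C_a(x)=1$. For each $i$, the point $x$ violates some literal of $H_{\tau(a,i)}$. Since $\sum_iw_{\tau(a,i)}\ge1-U_a$, we have at $x$
$$\sum_i\sum_{z\in H_{\tau(a,i)}}\psi_{a,i,z}\prod_{b\ne a}g_b\ \ge\ \prod_b(1-C_bU_b)\ \ge\ 1-\sum_bC_bU_b.$$
All summands on the left are nonnegative. Summing over $a$ and integrating, the probability of such points is at most
$$\Big\langle\Gamma,\sum_bC_bU_b\Big\rangle+\sum_{a,i}\sum_{z\in H_{\tau(a,i)}}\Big\langle\psi_{a,i,z},\prod_{b\ne a}g_b\Big\rangle.$$

By (5) and Lemma 4, each summand of the double sum is at most the corresponding $2\sqrt\theta\,Z+Z'$. Extend the sum of these bounds to all triples, so that it no longer depends on the oracle. Its expectation is at most
$$L\big(2\sqrt{\theta n}+L\sqrt{2\sigma n}\big)=O(1/n).$$
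By (3), the first inner product has expectation at most $\Lambda(1-\beta/4)^q\le2\Lambda e^{-\kappa_0k}$. Adding the false positives and the points of low score, we get
$$\mathrm E\,\Pr_D\big[H(x)\ne f(x),\ \lambda(x)\le\Lambda\big]\le2\Delta(D)+2\Lambda e^{-\kappa_0k}+O(1/n). \tag{6}$$

When the cores are empty, the learner can compute $\lambda(x)$ from $n,k,t$ and $x$. It takes $\Lambda=\kappa_0\min\{k,\lfloor\ln n\rfloor\}$, predicts $H(x)$ if $\lambda(x)\le\Lambda$, and predicts $1$ otherwise. At a point of the second kind, $\Pr[f(x)=0]=\prod_a(1-p_a(x))\le e^{-\Lambda}$. With $\kappa=\kappa_0/2$, we obtain our main result.

**Theorem 1.** *For all constants $c,\gamma,\rho$ there are $\kappa>0$ and a polynomial time statistical query algorithm with the following property. Let $D$ be any distribution. Let $f$ be a random monotone or general DNF formula, drawn independently of $D$, with $t\le n^c$ terms of width $k\le\sqrt n$. Given the model, $n,k,t$ and access to $\mathrm{STAT}(f,D)$, the algorithm has expected error at most*
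$$2\Delta(D)+O(e^{-\kappa k}+n^{-\kappa}).$$
*In particular, if $k=\Omega(\log n)$ and $D$ has min-entropy $\Omega(n)$, then the error is $n^{-\Omega(1)}$ with probability $1-n^{-\Omega(1)}$.*

### 4.5 Extensions

Inequality (6) holds for arbitrary cores, and computing $H$ requires no knowledge of them. It therefore also gives the following.

**Theorem 2.** *Let the cores and $D$ be chosen together arbitrarily, before the random literals. Suppose $\lambda(x)\le\Lambda\le\kappa\ln n$ on the support of $D$. Then the DNF formula $H$ has expected error at most $2\Delta(D)+O(\Lambda e^{-\kappa k}+1/n)$.*

So when the load is bounded, $O(\log(1/\epsilon))$ random literals per term suffice for error $2\Delta(D)+\epsilon+O(1/n)$. The rest of the formula may be adversarial.

## 5 Random Decision Trees

Paths in a tree share variables, so we use entire bottom subtrees as tags. Different subtrees occupy disjoint regions, which simplifies decoding. The work lies in establishing (2).

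### 5.1 Model

We use the model of [1, 13], with labels in $\{-1,1\}$. A random tree is complete. Its variables are uniform subject to being distinct along each path. Each pair of sibling leaves receives opposite labels in an independent random order.

Again we allow more. Start with an arbitrary tree with at most $n^c$ leaves and depth at most $\sqrt n$. Let $C_a$ be the conjunction leading to leaf $a$. Replace each leaf by an independent random tree of constant depth $h$ on the variables outside $C_a$. We call the result a tree with *$h$ random levels*. The distribution $D$ may depend on the initial tree.

A random tree of depth between $h$ and $c\log_2n$ has this form once we condition on its upper levels.

### 5.2 Embedding Parity

A tag is now a complete depth $h$ tree with opposite labels on sibling leaves, whose $r=2^h-1$ variables are all distinct. Let $F_\tau$ be the function it computes.

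Call an assignment $y$ to its variables *flippable* for $(\tau,J)$ if the following holds. There are disjoint sets $S_1,\dots,S_j$ of variables of $\tau$, all contained in $J$, such that flipping any $i$ of these sets in $y$ multiplies $F_\tau(y)$ by $(-1)^i$. For each flippable $y$, fix such sets and let $Y_y$ consist of the resulting $2^j$ assignments. On $Y_y$ the tree computes a parity of $j$ bits.

Put $\beta=2^{-r}$ and
$$\omega_{\tau,J}=\beta\sum_{y\text{ flippable}}\mathbf 1_{Y_y}.$$
This function lies in $[0,1]$ and is at least $\beta$ on flippable assignments. For any set $S$ of variables of $\tau$,
$$\sum_{y'\in Y_y}F_\tau(y')\chi_S(y')=F_\tau(y)\chi_S(y)\prod_{i\le j}\big(1-(-1)^{|S\cap S_i|}\big).$$
The product is zero unless $S$ meets every $S_i$. Hence (2) holds.

We next show that $x$ is usually flippable. Fix $(B,J,x)$ with $J\ne\emptyset$, and define the *order* $o(F)$ of a complete tree recursively. Trees of depth one have order zero. For a deeper tree $F$, let $F'$ be the subtree of the root that $x$ enters, and let $F''$ be the other. Set $o(F)=o(F')+1$ if

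- the root variable is in $J$,
- $F''(x)=-F'(x)$, and
- $o(F'')\ge o(F')$.

Otherwise set $o(F)=o(F')$.

If all variables are distinct, then $x$ has $o(F)$ sets with the flipping property, by induction. When the order does not increase, use the sets for $F'$. When it does, merge the $i$th set for $F'$ with the $i$th set for $F''$ for each $i\le o(F')$, and add the root variable as a singleton. The two subtrees keep opposite values under the merged flips, so flipping the root always changes the output.

To estimate the order, draw the variables independently from $B$. This changes the distribution of the tag by $O(r^2/m)$ in total variation, and makes $F'$ and $F''$ independent and identically distributed. Negating all leaves of $F''$ preserves its order and its distribution. So the second condition has probability $1/2$ given both orders. By symmetry,
$$\Pr[o(F')<j,\ o(F'')\ge o(F')]\ge\tfrac12\Pr[o(F')<j].$$

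Let $e_h$ be the mean of $\max\{j-o(F),0\}$ at depth $h$. Since $\ell/m\ge4\alpha/5$,
$$e_h\le e_{h-1}-\frac{\alpha}{5}\Pr[o(F')<j]\le\Big(1-\frac{\alpha}{5j}\Big)e_{h-1}.$$
Given $\epsilon\in(0,1/2)$, we can therefore choose $h=O(\log(1/\epsilon))$, with $h\ge j$, so that $\Pr[o(F)<j]\le e_h\le\epsilon/3$. By Lemma 1, $x$ is then flippable for $(\tau,J)$ with probability at least $1-\Delta(D)-\epsilon/3-o(1)$.

### 5.3 Algorithm

Use the scores $\Phi_x(u)=\mathrm E_\tau\min\{1,u_\tau/\beta\}$. By concavity, $\mathrm{val}(w^*)$ is at least the probability of being flippable. Lemma 2 gives a $\sigma$-quiet weighting $w$ with
$$\mathrm{val}(w)\ge1-\Delta(D)-\epsilon/3-o(1).$$

The learner computes the conjunctions $H_\tau$ and forms the rules "if $H_\tau(x)=1$, predict $F_\tau(x)$." It estimates $\Pr_D[H_\tau=1,f\ne F_\tau]$ to within $1/(2nN)$ and keeps the rule if the estimate is at most $1/(2nN)$. It predicts with the first kept rule that applies, and arbitrarily if none does.

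### 5.4 Correctness

The kept rules together err with probability at most $1/n$. We bound the probability that no rule applies.

Let $\tau_a$ be the subtree at leaf $a$. Its distribution is within $o(1)$ of uniform on $\mathcal T$, and it gives each tag probability at most $2/N$. It is also independent of $(1-C_a)f$. By (1) and a union bound, with probability $1-O(1/n)$ we have
$$|\langle v_{\tau_a},(1-C_a)f\bar z\rangle|\le\theta$$
for every literal $z$ and every $a$ for which $\tau_a$ is a tag.

On this event apply Lemma 3 with $f_1=C_aF_{\tau_a}$, for which $v_{\tau_a}f_1=w_{\tau_a}C_a\ge0$. Then $H_{\tau_a}$ implies $C_a$, so its rule is kept. Summing over its literals gives
$$\langle w_{\tau_a},C_a(1-H_{\tau_a})\rangle\le8n\theta.$$
Consider the points that reach a leaf $a$ with $w_{\tau_a}(x)\ge\beta/2$ but satisfy no kept rule. Their total probability is at most $16n^{c+1}\theta/\beta=o(1)$.

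Finally, for fixed $x$ the leaf $a$ that it reaches is fixed. The probability that $\tau_a$ is not a tag, or that $w_{\tau_a}(x)<\beta/2$, is at most $2(1-\Phi_x(w(x)))+o(1)$. Averaging over $x$ gives $2\Delta(D)+2\epsilon/3+o(1)$, which completes the proof.

**Theorem 3.** *For all constants $c,\gamma,\rho$ and $\epsilon\in(0,1/2)$ there are $h=O(\log(1/\epsilon))$ and a polynomial time statistical query algorithm that learns trees with $h$ random levels to expected error at most $2\Delta(D)+\epsilon$, for every $D$ independent of those levels. In particular, random trees of depth $\Theta(\log n)$ are learnable to any fixed error in polynomial time under every independent distribution of linear min-entropy.*

## 6 Distributions That Depend on the Target

We now show that independence cannot be dropped, even for distributions of min-entropy at least $n-1$. We remove all low degree information by a small reweighting. The argument follows the use of duality for smooth orthogonalizing distributions [18] and of moment matching for statistical query lower bounds [3, 10].

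### 6.1 Model

Let $k=\Theta(\log n)$. The target is either a random tree of depth $k$ or a random general DNF formula with $t=\lceil2^k\ln2\rceil$ terms of width $k$. This choice of $t$ makes the formula nearly balanced. Let $F$ be the target with values in $\{-1,1\}$. A distribution is *$\eta$-uniform* if $|2^nD(x)-1|\le\eta$ for every $x$.

In this section, norms and Fourier coefficients refer to the uniform distribution. We use three standard facts from [17].

- If $p$ has degree at most $d$, then $\|p\|_4\le3^{d/2}\|p\|_2$.
- If $x,y$ are uniform, with independent coordinate pairs of correlation $s$, then $\mathrm E[g(x)g(y)]=\sum_Ss^{|S|}\hat g(S)^2$.
- A DNF formula of width $k$ has Fourier weight at most $\delta$ above degree $O(k\log(1/\delta))$.

### 6.2 Reweighting

Fix an integer $1\le d\le k/2$. Put
$$\eta=8k\,(5k/d)^d\,2^{-k/2},\qquad\eta_0=\eta/(8\cdot3^d),$$
and assume $\eta\le1$. Let $\mathcal L_d$ be the span of the $\chi_S$ with $|S|\le d$ or $|S|\ge n-d$. Call $F$ *typical* if its projection on $\mathcal L_{2d}$ has norm at most $\eta_0$.

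We first show that most targets are typical. For $s$-correlated $x,y$ with $s\in[0,1]$, and averaging also over $F$,
$$\mathrm E[F(x)F(y)]=O\big(((1+s)/2)^k\big). \tag{7}$$
For trees, the mean is at most the probability that $x$ and $y$ reach the same leaf, which gives (7).

For formulas, let $\pi=2^{-k}$, and let $K(x,y)$ be the probability that a random term accepts both points. Both are rejected by the formula with probability
$$(1-2\pi+K(x,y))^t\le(1-\pi)^{2t}+tK(x,y). \tag{8}$$
Hence $\mathrm E_F[F(x)F(y)]\le(1-2(1-\pi)^t)^2+4tK(x,y)$. The first summand is $O(4^{-k})$. The mean of $K$ is $\pi((1+s)/2)^k$, and $t\pi\le1$, so (7) follows.

Take $s=2d/k$ in (7). The expected Fourier weight up to degree $2d$ is then $O(2^{-k}(ek/2d)^{2d})=O(\eta_0^2/k^2)$. The weight in degrees at least $n-2d$ is zero for trees and at most $2^{-k}$ for formulas. By Markov's inequality, $F$ is typical with probability $1-O(k^{-2})$.

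Fix a typical $F$, and let $A=(1\pm F)/2$ be the indicator of either label. Let $p\in\mathcal L_d$ have $\|p\|_2=1$. We can write $p=p'+\chi_{[n]}p''$, where $p'$ and $p''$ have degree at most $d$. Therefore $p^2\in\mathcal L_{2d}$ and $\|p^2\|_2\le2\cdot3^d$. It follows that
$$\mathrm E[Ap^2]\ge\tfrac12-3^d\eta_0\ge\tfrac14.$$
By Hölder's inequality,
$$\mathrm E[A|p|]\ge\frac{\mathrm E[Ap^2]^{3/2}}{\|p^2\|_2}\ge\frac1{16\cdot3^d}.$$
Since $|\mathrm E[(A-\frac12)p]|\le\eta_0/2$, every $p\in\mathcal L_d$ satisfies
$$\big|\mathrm E[(A-\tfrac12)p]\big|\le\eta\,\mathrm E[A|p|].$$

Thus $Ap\mapsto-\mathrm E[(A-\frac12)p]$ is a well defined linear functional of norm at most $\eta$ on a subspace of $L^1$. By the Hahn–Banach theorem, it is represented by a function bounded by $\eta$. The two labels have disjoint supports, so we can combine the two functions into one function $u$ with $|u|\le\eta$ and
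$$\mathrm E\big[(1+u)\,\mathbf 1[F=b]\,p\big]=\tfrac12\mathrm E[p]\quad\text{for all }p\in\mathcal L_d,\ b\in\{-1,1\}. \tag{9}$$

Among all such functions choose the unique one of least $2$-norm, and set $D_F(x)=2^{-n}(1+u(x))$. Taking $p=1$ in (9) shows that this is a probability distribution. For atypical $F$, let $D_F$ be uniform.

### 6.3 Lower Bound

Put $\phi_b=(1+u)\mathbf 1[F=b]-\frac12$ for typical $F$, and $\phi_b=0$ otherwise. Then $|\phi_b|\le2$. By (9), its Fourier support lies in degrees $d+1$ through $n-d-1$.

The distribution of $F$ is invariant under permuting and negating variables, and our choice of $u$ commutes with these operations. Negations show that $\mathrm E_F[\hat\phi_b(S)\hat\phi_b(S')]=0$ for $S\ne S'$. Permutations show that $\mathrm E_F[\hat\phi_b(S)^2]\le4/\binom n{d+1}$.

The *reference value* of a predicate $P$ is its probability on a uniform example with an independent fair label. For typical $F$, the true value under $D_F$ differs from the reference value by $\sum_b\mathrm E_x[\phi_b(x)P(x,b)]$. By the preceding paragraph, this sum has second moment at most $16/\binom n{d+1}$.

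Fix the learner's coins and answer its queries with reference values. This determines at most $Q$ queries and a hypothesis, none depending on $F$. Treat the event that the hypothesis errs as one further predicate, whose reference value is $1/2$.

Now let the oracle return the reference value whenever that answer is valid. If all $Q+1$ true values are within $\xi$ of their reference values, then the learner follows this fixed run and has error at least $1/2-\xi$. Markov's inequality and a union bound give the following.

**Theorem 4.** *Let $1\le d\le k/2$ and $\eta=8k(5k/d)^d2^{-k/2}\le1$. There are $\eta$-uniform distributions $D_F$ and valid oracles such that any learner making $Q$ queries of tolerance at least $\xi$ has error at least $1/2-\xi$, except with probability*
$$O(k^{-2})+\frac{16(Q+1)}{\xi^2\binom n{d+1}}.$$

Letting $d$ grow slowly, $\eta=2^{-(1/2-o(1))k}$ rules out weak learning with polynomially many queries. Taking $d$ to be a small multiple of $k$, for each fixed $\epsilon\in(0,1/2)$ the value $\eta=2^{-(1/2-\epsilon)k}$ forces $(Q+1)/\xi^2=n^{\Omega(\log n)}$.

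### 6.4 Tightness

We finish by showing that smaller perturbations cannot hide a random formula. Let $f$ be the $\{0,1\}$-valued formula of Section 6.1. Let $D=2^{-n}(1+u)$ be any $\eta$-uniform distribution with $\eta\le1$, possibly depending on $f$.

Run the algorithm of Section 4.2 with all weights equal to $1$, accuracy $\theta=2^{-k}/100$, and decoding threshold $3\theta$. Let $S_a$ be the set of variables in the first tag of term $a$. Take $j$ to be a sufficiently large constant. Then with probability $1-O(1/n)$ the following both hold.

- No two of the sets $S_a$ share $j-1$ variables.
- Under the uniform distribution, $|\mathrm E[\chi_{S_a}(1-G_a)\bar z]|\le\theta$ for all $a$ and $z$.

The first follows from a union bound. The second follows as in Section 4.4, since parities are $\binom nj^{-1}$-quiet under the uniform distribution.

Call a set $S$ *large* if $|\widehat{uf}(S)|>\theta$. By Parseval's identity there are at most $\eta^2/\theta^2$ large sets. Call term $a$ *spoiled* if $S_a$ is within symmetric difference one of a large set. By the first property, each large set spoils at most one term.

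For a literal $z$ on variable $i$, the perturbation changes the statistic by $\frac12\big(\widehat{uf}(S_a)\pm\widehat{uf}(S_a\triangle\{i\})\big)$. So for an unspoiled term, every estimate is within $3\theta$ of the uniform expectation $\pm\mathrm E[C_aG_a\bar z]$.

This expectation is zero for literals of $C_a$. To bound it for other literals, fix $C_a$ and consider $g=G_a-(1-\pi)^{t-1}$ on the subcube $C_a=1$. As in (8), $\mathrm E[g(x)g(y)]\le tK(x,y)$.

For $\frac12$-correlated points of this subcube, the mean of $K$ is $\pi\,\mathrm E[(3/4)^{k-\nu}]$. Here $\nu$ is the number of variables a random term shares with $C_a$. Since $k^2=o(n)$, we have $\mathrm E[(4/3)^\nu]=O(1)$. The Fourier weight of $g$ in degrees zero and one therefore has expectation $O((3/4)^k)$.

Call term $a$ *regular* if all these coefficients are at most $1/10$ in absolute value. This fails with probability $O((3/4)^k)$. For a regular term and a literal $z$ not in $C_a$, the probability of $G_a=1$ given $C_a\bar z=1$ is at least $1/4$. Hence $\mathrm E[C_aG_a\bar z]\ge2^{-k}/8>6\theta$, and $z$ is rejected.

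Every regular unspoiled term is thus recovered exactly and kept. Each other term has probability at most $2^{1-k}$ under $D$. Summing over them gives our last result.

**Theorem 5.** *A polynomial time statistical query algorithm learns the random formulas of Section 6.1 to expected error $O(\eta^22^k+(3/4)^k+1/n)$ under $\eta$-uniform distributions that may depend arbitrarily on the target. In particular, the error is $o(1)$ when $\eta=o(2^{-k/2})$.*

## 7 Discussion

For random formulas and trees, closeness to uniform is neither necessary nor sufficient for efficient learning. Independence from the target suffices under a mild entropy condition. For random formulas, the tolerable amount of dependence is about the inverse square root of the size. This bears on the concern about boosting raised in [1]: keeping the reweighted distributions smooth does not by itself keep a random target easy for a weak learner.

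We have not removed the entropy condition. When $\Delta(D)$ is large our bounds say nothing, and a distribution with only $n^{o(1)}$ bits of entropy may admit no useful probes of constant length. Polynomial time learning under every independent distribution remains unresolved here.

The exponent in Theorem 3 depends on the error, and it would be useful to reach inverse polynomial error for trees as we do for formulas. Our method also does not address random automata, whose transitions are reused throughout a computation.
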